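\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\vb}{\overline{v}}
\newcommand{\hp}{\hat p}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xhdr}[1]{\paragraph*{\bf #1.}}

\begin{document}

\title{Recovering Content from Its Outcomes:\\
A Short Proof of the Engagement--Utility Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Mullainathan and Raghavan model a user with inconsistent preferences
who consumes content described by three parameters: moreishness, span and
value. Their main theorem concerns the content that maximizes engagement, among
content the user is willing to visit, and the content that maximizes utility.
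If each is strictly better at its own objective, then the former has either
higher moreishness, or both higher span and lower value.

We prove this theorem by solving for the parameters in terms of the outcomes.
The result is a single fraction whose denominator determines the span and whose
size determines the value, and the theorem follows by noting which way its two
parts move. The same identity gives their bound on the utility lost when
moreishness is small and values are nearly equal. We also give short proofs,
without calculus, of their two remaining theorems. One describes utility
conditional on session length, and needs item values to be independent of that
length. The other describes feeds that offer a choice of items, and is stated
in terms of the mean value of an impulsive choice.
\end{abstract}

\section{Introduction}

A platform can hold its users for longer while serving them worse.
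\citet{kmr}, henceforth KMR, explain how this can happen even when the platform
means well. In their model a session has two phases. In the first, the user
still wants the content. In the second, she has had enough but keeps going on
impulse. Content has a \emph{span}, which governs the length of the first
phase, a \emph{value}, which she collects per item during that phase, and a
\emph{moreishness}, which governs the length of the second.

Imagine that a redesign of a video feed lengthens your sessions and lowers your
utility, although you still find a visit worthwhile. Suppose also that you
linger no more than before once you have had enough. Take the lingering out of
the accounts. What remains is less utility spread over more videos, so the
videos must be holding your interest for longer and delivering less apiece.
This is KMR's characterization, and we show that it is the behavior of one
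fraction.

\xhdr{The present work: Solving for the parameters}
KMR express utility and engagement as functions of the content parameters, and
then manipulate inequalities between those expressions. We go in the opposite
direction. Given moreishness, utility and engagement determine span and value
through the identity~\eqref{eq:key} below, and they do so monotonically. This
proves the characterization, which is Theorem~4.1 of KMR and our
Theorem~\ref{thm:main}, under the original hypotheses.\footnote{References to
KMR's numbering follow the arXiv version.} Clearing the denominator proves its
quantitative companion, their Theorem~4.2.

\xhdr{What becomes simpler}
The original proof of the characterization uses two chains of inequalities, one
for span and a second, relying on the first, for value. Ours reads both
conclusions from one expression. It rests on the same monotonicity facts, and
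since the original is already short, the saving is modest. The saving is larger
for KMR's other two theorems.
\begin{itemize}
\item Their Theorem~5.1 says when longer sessions bring more utility. Its proof
evaluates two series, differentiates the result, and invokes a lemma that takes
three further derivatives. In Section~\ref{sec:surveys} we instead compare two
sums term by term.
\item Their Theorem~6.1 describes a user who chooses among several items at
each step. Its proof uses nested conditional expectations and a separate lemma
on fixed points. In Section~\ref{sec:tree} we use one optimality equation and
a count of steps.
\end{itemize}
Each of these two theorems needs an assumption that KMR's proof uses but their
model does not guarantee. For the first, item values must be independent of
session length. For the second, their formula for the mean value of an
impulsive choice requires options to be picked in proportion to their
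moreishness; we work with the actual mean, which covers that case.

\section{A Model of Sessions and Content}
\label{sec:model}

We recall what we need of KMR's model. Content is a triple
$\omega=(p,q,\vb)$, with moreishness $p\in[0,1)$, span $q\in[0,1)$ and value
$\vb\ge0$. Every item consumed has an opportunity cost $W>0$.

\xhdr{The two phases}
The user's deliberate self, system~2, remains interested after each item with
probability $q$. Items consumed while it is interested have independent,
identically distributed values with mean $\vb$, independent of these decisions.
Later items are worth nothing. Her impulsive self, system~1, finds each item
appealing with probability $p$, in which case she consumes another whatever
system~2 wants. If $K$ is the length of the first phase and $T$ that of the
whole session, then
\begin{equation}
\label{eq:law}
\Pr[K=k,\ T=t]=(1-q)q^{k-1}\cdot(1-p)p^{t-k},\qquad 1\le k\le t.
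\end{equation}
Her utility $S$ is the total value of the first $K$ items, minus $WT$. The
second phase has mean length
\[
m=\frac{p}{1-p},
\]
which increases with $p$. The expected utility and expected length of a visit
are therefore
\begin{equation}
\label{eq:g}
g_S(\omega)=\frac{\vb-W}{1-q}-Wm,\qquad g_T(\omega)=\frac{1}{1-q}+m.
\end{equation}
The user visits exactly when $g_S\ge0$, and then $\E{S}=g_S$ and $\E{T}=g_T$.
Otherwise $S=T=0$.

\xhdr{The platform's choice}
A \emph{content manifold} $\M$ is the set of triples available to the platform.
Let $\omega_S=(p_S,q_S,\vb_S)$ maximize $g_S$ over $\M$, and let
$\omega_T=(p_T,q_T,\vb_T)$ maximize $g_T$ over the points of $\M$ with
$g_S\ge0$. As in KMR, we take these maxima to be attained and assume
$g_S(\omega_S)>0$.

\section{Optimization on Content Manifolds: The Characterization}
\label{sec:opt}

Solving \eqref{eq:g} for the span and the value gives
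\begin{equation}
\label{eq:key}
\boxed{\ \vb-W=\frac{g_S+Wm}{g_T-m},\qquad\text{with denominator}\quad
g_T-m=\frac1{1-q}>0.\ }
\end{equation}
The numerator is the expected utility of the first phase, and the denominator
is its expected length.

\subsection{When utility and engagement disagree}

\begin{theorem}[KMR, Theorem 4.1]
\label{thm:main}
Suppose $g_S(\omega_S)>g_S(\omega_T)$ and $g_T(\omega_T)>g_T(\omega_S)$. Then
at least one of the following holds:
\begin{enumerate}
\item $p_T>p_S$;
\item $q_T>q_S$ and $\vb_T<\vb_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p_T\le p_S$, then from $\omega_S$ to $\omega_T$ the quantity $g_T$ rises,
$g_S$ falls, and $m$ does not rise. So the denominator in \eqref{eq:key} rises,
while the numerator, which is positive at $\omega_S$, falls. Hence $q$ rises
and $\vb$ falls.
\end{proof}

\subsection{When they nearly agree}

The theorem leaves two sources of loss: a gain in moreishness and a drop in
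value. When there is little room for either, little utility is lost.

\begin{theorem}[KMR, Theorem 4.2]
\label{thm:close}
Suppose every point of $\M$ has $p\le\alpha<1$ and $|\vb-v_0|<\beta$. Then
\[
\E{S(\omega_T)}\ge\E{S(\omega_S)}-2\beta\,\E{T(\omega_S)}
-\frac{\alpha(v_0+\beta)}{1-\alpha}.
\]
\end{theorem}

\begin{proof}
Clearing the denominator in \eqref{eq:key} gives $g_S=(\vb-W)g_T-\vb m$. The
user visits at both points, so $g_T(\omega_T)\ge g_T(\omega_S)$, and
$\vb_T\ge W$ by \eqref{eq:key}. Thus
\begin{align*}
g_S(\omega_S)&\le(\vb_S-W)\,g_T(\omega_S),\\
g_S(\omega_T)&\ge(\vb_T-W)\,g_T(\omega_S)-\vb_T\,\frac{\alpha}{1-\alpha}.
\end{align*}
Subtract, and use $\vb_S-\vb_T<2\beta$ and $\vb_T<v_0+\beta$.
\end{proof}

\section{What Session Lengths Reveal about Utility}
\label{sec:surveys}

A platform that surveys its users can estimate $\E{S\mid T=t}$ and ask whether
it grows with $t$. Throughout this section the user visits, and $p$ and $q$ are
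not both zero, so that every length $t\ge1$ can occur. We also assume that item
values are independent of $(K,T)$, as the first line of KMR's proof implicitly
does.\footnote{Their model allows an item's value to be correlated with its
appeal to system~1, and in that generality the theorem fails. Take $p=q=1/2$
and $W=1$, with appealing items worth $2$ and the others worth $4$. Then
$\vb=3>2W$, yet $\E{S\mid T=1}=3$ and $\E{S\mid T=2}=(0+5)/2<3$.}

Put $\mu_t=\E{K\mid T=t}$ and $\delta_t=\mu_{t+1}-\mu_t$. Then
$\E{S\mid T=t}=\vb\mu_t-Wt$, so
\begin{equation}
\label{eq:increment}
\E{S\mid T=t+1}-\E{S\mid T=t}=\vb\,\delta_t-W.
\end{equation}
Everything depends on $\delta_t$, the share of an extra item that belongs to
the first phase.

\begin{lemma}
\label{lem:share}
For every $t\ge1$, the sign of $\delta_t-\frac12$ is that of $q-p$. As
$t\to\infty$, we have $\delta_t\to1$ if $q>p$ and $\delta_t\to0$ if $q<p$.
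\end{lemma}

\begin{proof}
If $p=0$ then $K=T$ and $\delta_t=1$. If $q=0$ then $K=1$ and $\delta_t=0$.
Otherwise let $r=q/p$. By \eqref{eq:law}, given $T=t$, the probability that
$K=k$ is proportional to $r^k$ on $\{1,\dots,t\}$.

Given $T=t+1$, let $a$ and $b$ be the probabilities that $K=t+1$ and that
$K=1$, so $a/b=r^t$. Conditioning away the largest value leaves the
distribution for length $t$. Conditioning away the smallest leaves that
distribution shifted up by one. Therefore
\[
\mu_{t+1}=a(t+1)+(1-a)\mu_t=b+(1-b)(\mu_t+1).
\]
That is, $\delta_t=a(t+1-\mu_t)$ and $1-\delta_t=b\mu_t$, both of which are
positive. Dividing,
\[
\frac{\delta_t}{1-\delta_t}
=r^t\,\frac{t+1-\mu_t}{\mu_t}
=\frac{\sum_{k=1}^t k\,r^{2t+1-k}}{\sum_{k=1}^t k\,r^{k}},
\]
where we replaced $k$ by $t+1-k$ in the upper sum. Since $2t+1-k>k$, comparing
terms shows that the ratio is above, equal to, or below $1$ according as $r$
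is. Since $1\le\mu_t\le t$, the ratio lies between $r^t/t$ and $tr^t$, which
gives the limits.
\end{proof}

\begin{theorem}[KMR, Theorem 5.1]
\label{thm:length}
Under the assumptions of this section, and with $\vb>W$, the sequence
$\E{S\mid T=t}$ behaves as follows.
\begin{enumerate}
\item If $q=p$, it is strictly increasing if and only if $\vb>2W$.
\item If $q>p$, it is strictly increasing for all large $t$, and for all $t$
when $\vb\ge2W$.
\item If $q<p$, it is strictly decreasing for all large $t$, and for all $t$
when $\vb\le2W$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:share}, the increment \eqref{eq:increment} is respectively
equal to, greater than, or less than $\vb/2-W$. It tends to $\vb-W>0$ in the
second case and to $-W<0$ in the third.
\end{proof}

\section{Feeds That Offer a Choice}
\label{sec:tree}

In KMR's tree model each step presents $d$ fresh options. Option $i$ appeals to
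system~1 with probability $p_i<1$ and has an integrable value with mean
$\vb_i$. All of these draws are independent, and their distributions are the
same at every step. With probability $\hp=1-\prod_i(1-p_i)$ some option
appeals, and system~1 picks an appealing one. Otherwise system~2 sees the
values, the largest of which is $v_t$, and either picks an option or leaves.
As before, each item costs $W$, and after each item an interested user stays
interested with probability $q<1$. Once she loses interest, items are worth
nothing.

In this section $\vb$ denotes the mean value of system~1's pick, given that it
makes one. When it picks option $i$ with probability proportional to $p_i$, as
KMR's proof supposes, this is their $\sum_ip_i\vb_i/\sum_ip_i$.\footnote{The
random-order scan in their model has this property when the $p_i$ are equal,
but not in general. With $(p_1,p_2)=(1/2,1/4)$ it gives the first option
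$7/10$ of the picks rather than $2/3$. If $\hp=0$, the choice of $\vb$ is
immaterial.}

\begin{theorem}[KMR, Theorem 6.1]
\label{thm:tree}
With $\vb$ as just defined, it is optimal for system~2 to take the best option
when it is interested and $v_t\ge\tau^*$, and to leave otherwise. The threshold
$\tau^*$ is the unique solution of
\begin{equation}
\label{eq:tau}
\tau=W+(1-q)\frac{W\hp}{1-\hp}
-q\Big(\hp(\vb-\tau)+(1-\hp)\,\E{(v_t-\tau)^+}\Big),
\end{equation}
and it can be approximated by binary search. Put
\[
\pi=\Pr[v_t\ge\tau^*],\qquad
h=\E{v_t\mathbf 1_{v_t\ge\tau^*}},\qquad
N=\frac1{1-q\hp-q(1-\hp)\pi}.
\]
Then a visit has
\begin{equation}
\label{eq:tree}
\E{T}=\frac{\hp}{1-\hp}+\pi N,\qquad
\E{S}=N\big(\hp\vb+(1-\hp)h\big)-W\,\E{T}.
\end{equation}
If this expression for $\E{S}$ is negative, the user stays away and $S=T=0$.
\end{theorem}

\begin{proof}
\emph{The threshold.} A user who has lost interest leaves at her first chance,
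at expected cost $L=W\hp/(1-\hp)$. Let $V$ be the supremum of her expected
utility from the start of a step at which she is interested. It is finite,
since values are integrable, $\hp<1$, and there are at most $1/(1-q)$ such
steps in expectation. Leaving is worth $0$, while consuming an item of value
$x$ is worth $x-\tau^*$, where $\tau^*=W+(1-q)L-qV$. Hence
\[
V=\hp(\vb-\tau^*)+(1-\hp)\,\E{(v_t-\tau^*)^+},
\]
and the threshold rule makes the best decision at this step. Under that rule an
interested step is followed by another with probability
$\rho=q\hp+q(1-\hp)\pi<1$. The value $V'$ of always following the rule
therefore satisfies $V-V'=\rho(V-V')$, so the rule is optimal.

Substituting $V$ into the definition of $\tau^*$ gives \eqref{eq:tau}. Its
right side is $q$-Lipschitz in $\tau$, so the left side minus the right is
continuous and strictly increasing. Thus the root is unique, and binary search
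converges to it.

\emph{The count.} The expected number of interested steps is $1/(1-\rho)=N$.
Whether a step is reached is independent of its own draws. So in expectation
the user collects total value $N(\hp\vb+(1-\hp)h)$, and system~2 makes
$N(1-\hp)\pi$ picks. The session opens with a run of system~1 picks, of mean
length $\hp/(1-\hp)$. After that, each system~2 pick starts a block made of
that item and a fresh run of system~1 picks, of mean length $1/(1-\hp)$. Adding
the lengths gives $\E{T}$, and charging $W$ per item gives $\E{S}$.
\end{proof}

The formulas \eqref{eq:tree} agree with KMR's. The product of the two
denominators in the second term of each of their formulas is
$(1-\hp q)\big(1-\frac{q(1-\hp)}{1-\hp q}\pi\big)=1/N$. This turns their
expression for $\E{T}$ into ours, and their expression for $\E{S}$ into
\[
\hp\left(\frac{\vb}{1-\hp q}-\frac{W}{1-\hp}\right)
+(1-\hp)N\left(h+\left(\frac{\vb\hp q}{1-\hp q}-\frac{W}{1-\hp}\right)\pi\right).
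\]
Here the coefficient of $W$ is $-\E{T}$, and that of $\vb$ is $\hp N$ because
$1+q(1-\hp)\pi N=(1-\hp q)N$.

\section{Related Work}

The model and all four theorems are due to \citet{kmr}, whose proofs are the
only earlier ones we know. The division of a session into two phases, which
underlies \eqref{eq:key}, is theirs. So is the idea of splitting the loss in
Theorem~\ref{thm:close} into a value term and a moreishness term, and so are
the reduction to $\E{K\mid T=t}$ and the comparison with $\frac12$ in
Section~\ref{sec:surveys}. The threshold argument in Section~\ref{sec:tree} is
the standard reservation-value argument of search theory \citep{mccall}, and
the count that follows it is the reasoning behind Wald's identity \citep{wald}.

KMR draw on economic models of multiple selves and time inconsistency
\citep{thaler,odonoghue}. Later work studies the gap between engagement and
utility in other models, involving strategic creators \citep{immorlica},
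temptation \citep{anwar}, and users who try to steer the algorithm
\citep{shirali}. We use no results from these papers.

\section{Conclusion}

Once moreishness is fixed, engagement determines span, and engagement and
utility together determine value. KMR's characterization records the directions
of these dependences, and their approximation bound comes from the same
identity. The identity also has a practical reading within the model. A platform
that knows $W$ and can estimate session length, utility and the length of the
unwanted phase can recover all three parameters of its content.

\end{document}
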